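\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Invariance principle near the unit circle]
{A sharp invariance principle in total variation for autoregressive models with roots near the unit circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider an autoregression of fixed order with zero initial values. The noise is i.i.d., has a stretched exponential moment, and its law dominates a multiple of Lebesgue measure on some interval. Let $\delta$ be $1/n$ plus the largest distance from a characteristic root to the unit circle. We prove that the joint law of all scale invariant least squares statistics is within $C\delta$, in total variation, of its law under Gaussian noise. The roots may be real or complex, repeated, and on either side of the circle. For symmetric noise with non-Gaussian kurtosis, the order $\delta$ is exact at every configuration of roots with small $\delta$. We also bound the relative error down to probabilities $\exp(-\delta^{-c})$, for some $c>0$. The results cover the Dickey--Fuller statistics, where the error is $O(1/n)$, and the Durbin--Watson statistic in the near-integrated model with near-integrated errors. For the estimator and the $t$-statistic of the first order model we obtain a finer bound, which tends to zero uniformly for coefficients in $[-1,1]$.
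\end{abstract}

\maketitle

\section{Introduction}

\noindent Inference near a unit root rests on an invariance principle. Critical values and tail probabilities are computed for Gaussian noise, and are then used for noise of unknown law. This paper determines the size of the resulting error. The motivating example is the autoregressive model with dependent errors,
\begin{equation}\label{model}
X_k=\theta_nX_{k-1}+\varepsilon_k,\qquad \varepsilon_k=\rho_n\varepsilon_{k-1}+V_k,\qquad 1\le k\le n,
\end{equation}
where $X_0=\varepsilon_0=0$ and the $V_k$ are independent and identically distributed (i.i.d.). With the residuals $\hat\varepsilon_k=X_k-\hat\theta_nX_{k-1}$ and $\hat\varepsilon_0=0$, the two-stage least squares estimators and the Durbin--Watson statistic are
\begin{equation}\label{estimators}
\hat\theta_n=\frac{\sum X_kX_{k-1}}{\sum X_{k-1}^2},\qquad
\hat\rho_n=\frac{\sum \hat\varepsilon_k\hat\varepsilon_{k-1}}{\sum \hat\varepsilon_{k-1}^2},\qquad
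\hat d_n=\frac{\sum(\hat\varepsilon_k-\hat\varepsilon_{k-1})^2}{\sum\hat\varepsilon_k^2},
\end{equation}
all sums being over $1\le k\le n$. The model \eqref{model} is the case $p=2$, $\lambda_1=\theta_n$, $\lambda_2=\rho_n$ of
\begin{equation}\label{arp}
\sum_{i=0}^p\phi_iX_{k-i}=V_k,\quad 1\le k\le n,\qquad
\phi(z)=\sum_{i=0}^p\phi_iz^i=\prod_{i=1}^p(1-\lambda_iz),
\end{equation}
where the $\phi_i$ are real and $X_k=0$ for $k\le0$. We call $\lambda_1,\dots,\lambda_p$ the roots. The statistics \eqref{estimators}, like the usual estimators and $t$- and $F$-statistics of \eqref{arp}, are scale invariant functions of the Gram matrix
\begin{equation}\label{gram}
K=\Big(\sum_{k=1}^nX_{k-a}X_{k-b}\Big)_{0\le a,b\le p}.
\end{equation}

The limit theory has been built one regime at a time. For roots on the unit circle or within $O(1/n)$ of it, the limits are Brownian functionals which do not depend on the noise. See Dickey \& Fuller \cite{DF}, Phillips \cite{Phillips}, Chan \& Wei \cite{CW87,CW88}, Jeganathan \cite{Jeg} and, for \eqref{model}, Nabeya \& Perron \cite{NP}. For a fixed explosive root the limit does depend on the noise (Anderson \cite{Anderson}). Phillips \& Magdalinos \cite{PM} found that invariance holds for a root $1+\gamma/\kappa_n$ with $1\ll\kappa_n\ll n$, whatever the sign of $\gamma$. Higher order models of this kind were studied by Jiang, Yu \& Yang \cite{JYY14} and by Badreau \& Pro\"ia \cite{BP}. Less is known about rates. For a single root near $1$, Mikusheva \cite{Mik07} proved uniform approximations, and Park \cite{Park} and Mikusheva \cite{Mik15} obtained second order expansions with remainder $o(n^{-1/2})$.

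As for tail probabilities, Jiang, Yang \& Yu \cite{JYY} proved moderate deviation principles for \eqref{estimators} when both roots are mildly stationary and $\kappa_n$ grows more slowly than a small power of $n$. Their rate functions do not depend on the noise, and they discuss how far such results bridge the different regimes. Their paper is our starting point. Pro\"ia \cite{Proia} treated stable models of any order with distinct limiting roots. Relative errors of Cram\'er type were obtained by Jiang, Wan \& Yang \cite{JWY} for explosive first order models with Gaussian noise, and by Fan \& Shao \cite{FS} for a fixed stable root.

Our main contribution is one inequality for all the regimes near the unit circle. Put
\begin{equation}\label{delta}
\delta=\frac1n+\max_{1\le i\le p}\big||\lambda_i|-1\big|.
\end{equation}
Suppose that the noise has a stretched exponential moment and satisfies Doeblin's condition. We show that replacing it by Gaussian noise changes the probability of every scale invariant event determined by $K$ by at most $C\delta$. The constant $C$ depends only on $p$ and on the law of the noise. In particular the error is $O(1/n)$ in the local to unity case, even for skewed noise. For symmetric noise with non-Gaussian kurtosis and small $\delta$, we prove a matching lower bound at every configuration of roots. The inequality also controls relative errors for probabilities above $\exp(-\delta^{-c})$, so in that zone the moderate deviations are those of the Gaussian model, prefactors included.

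The proof has two parts. The first is algebraic. For all configurations of roots at once, we write $K$ in terms of $\sum V_k^2$, of $2p$ linear forms and of $p$ quadratic forms. These forms have small coefficients, and the quadratic ones are far from low rank. Total variation is not increased by a measurable map, so we never need to normalize $K$ or to identify a limit law. We use a rotated version of the classical circular model \cite{RLA}.

The second part compares the laws of these forms. The splitting of the noise, the integration by parts and the mollification follow Bally \& Caramellino \cite{BC} and Bally, Caramellino \& Poly \cite{BCP}. The general invariance bounds of \cite{BC} and of G\"otze \& Tikhomirov \cite{GT} involve the square root of the largest influence of a variable, so they cannot go below $n^{-1/2}$. We gain a square because the statistics are even functions of the noise. This cancellation is well known for quadratic forms of sums of i.i.d.\ vectors; see Bentkus \& G\"otze \cite{BG}.

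Section 2 states the results and Section 3 proves them. The technical lemmas are proved in Section 4.

\section{Main results}

\subsection{Assumptions}

Let $\mu$ be the law of $V_1$. We assume throughout that $EV_1=0$, $EV_1^2=1$, and

\medskip
\noindent(H1)\quad $E\exp(|V_1|^\alpha)<\infty$ for some $\alpha\in(0,1]$;

\smallskip
\noindent(H2)\quad $\mu$ dominates a positive multiple of Lebesgue measure on some open interval.
\medskip

The value of the variance is immaterial for scale invariant statistics. Condition (H1) is weaker than the Gaussian integrability used in \cite{JYY,Proia}. Condition (H2) is Doeblin's condition, and it allows atoms and bounded support.

We write $P_\mu$ and $P_\cN$ for probabilities when the noise has law $\mu$ and the standard normal law $\cN$. A \emph{least squares event} is an event $\{K\in B\}$, where $B$ is a Borel set with $tB=B$ for all $t>0$. A statistic is set to $0$ where its denominator vanishes.

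\subsection{Invariance principle and moderate deviations}

\begin{thm}\label{main}
Assume (H1) and (H2). There are $C,c>0$, depending only on $p$ and $\mu$, such that for every $n$, every model \eqref{arp} and every least squares event $\cE$,
\begin{equation}\label{mainineq}
|P_\mu(\cE)-P_\cN(\cE)|\le C\delta\,q^C\big(P_\cN(\cE)+e^{-q}\big),\qquad 1\le q\le\delta^{-c}.
\end{equation}
In particular, the supremum over least squares events satisfies
\begin{equation}\label{tv}
\Delta_n(\phi):=\sup_\cE|P_\mu(\cE)-P_\cN(\cE)|\le C\delta .
\end{equation}
\end{thm}

\begin{thm}\label{lower}
Assume in addition that $\mu$ is symmetric and $EV_1^4\ne3$. There is $c>0$, depending only on $p$ and $\mu$, such that $\Delta_n(\phi)\ge c\delta$ whenever $\delta\le c$.
\end{thm}

For the model with dependent errors we get the following consequence.

\begin{cor}\label{cor}
Assume (H1) and (H2). In \eqref{model}, let $|\theta_n|=1+O(1/\kappa_n)$ and $|\rho_n|=1+O(1/\kappa_n)$, where $\kappa_n\to\infty$ and $\kappa_n\le n$. Put $T_n=(\hat\theta_n,\hat\rho_n,\hat d_n)$. For some $c=c(\mu)>0$ the following hold.

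\noindent(a) The laws of $T_n$ under $P_\mu$ and $P_\cN$ are at total variation distance $O(1/\kappa_n)$.

\noindent(b) $P_\mu(T_n\in B)/P_\cN(T_n\in B)\to1$, uniformly over the Borel sets $B$ with $P_\cN(T_n\in B)\ge\exp(-\kappa_n^c)$.

\noindent(c) A sequence of Borel functions of $T_n$ satisfies a large deviation principle with speed $o(\kappa_n^c)$ under $P_\mu$ if and only if it does so under $P_\cN$, and the rate function is the same.
\end{cor}

Individual statistics can be closer to their Gaussian law than \eqref{tv} indicates. In the first order model $X_k=\theta X_{k-1}+V_k$, let
\[
t_n=(\hat\theta_n-\theta)\Big(\sum X_{k-1}^2\Big)^{1/2}\Big/\Big(\frac1n\sum\hat\varepsilon_k^2\Big)^{1/2}.
\]

\begin{thm}\label{first}
Assume (H1) and (H2), and let $p=1$. For all $n$, all $\theta\in\R$ and all Borel sets $B$, the events $\{\hat\theta_n\in B\}$ and $\{t_n\in B\}$ satisfy \eqref{mainineq} with $\delta$ replaced by
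\[
\delta_*=\frac1n+\sqrt{\frac{(1-|\theta|)_+}{n}}+(|\theta|-1)_+ ,
\]
and with constants depending only on $\mu$. In particular, the law of each of $\hat\theta_n$ and $t_n$ is within $C\delta_*$ in total variation of its law under $P_\cN$.
\end{thm}

\subsection{Discussions}

\begin{enumerate}
\item A Dickey--Fuller test with exact Gaussian critical values has size error $O(1/n)$ in the first order model, and its local power is correct to the same order. Confidence sets obtained by inverting the exact Gaussian law of $\hat\theta_n$, in the manner of Andrews \cite{Andrews}, have coverage error at most $C\delta_*$ at every $\theta$. Thus one approximation is valid across the stationary, mildly stationary, local to unity and mildly explosive regimes.

\item In \cite{JYY}, the substitution $V_k\mapsto(-1)^kV_k$ is used to pass from $(\theta_n,\rho_n)$ to $(-\theta_n,-\rho_n)$ for symmetric noise. Since $\cN$ is symmetric, Corollary \ref{cor} justifies this passage for skewed noise too, within the zone of part (b).

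\item Some smoothness of the noise is necessary, even for distribution functions. If $p=1$, $\theta=1$ and $V_k=\pm1$, then $P(\hat\theta_n=1)=P(X_n^2=n)$, which has order $n^{-1/2}$ when $n$ is a square. Scale invariance is necessary as well, because $K$ determines $\sum V_k^2$, whose asymptotic variance depends on $EV_1^4$.

\item The exponent $c$ in \eqref{mainineq} is small and we have not optimized it. When $\kappa_n$ grows slowly, the zone in Corollary \ref{cor} is narrower than that of \cite{JYY}, where only logarithmic asymptotics are sought. Theorem \ref{main} gives no information if some root stays away from the unit circle. We do not prove a lower bound for Theorem \ref{first}.
\end{enumerate}

\section{Proofs of the main results}

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\mu$, on $p$, and on the constants in the hypotheses of the statement at hand. ``Bounded'' means bounded by such a constant. We assume that $1/n\le\delta\le\delta_0$ for a sufficiently small constant $\delta_0$, so that $n$ is large. For $\delta>\delta_0$, both \eqref{mainineq} and \eqref{tv} hold trivially once $C$ is large.

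\subsection{Decomposition of the Gram matrix}

A \emph{flat form} is a function of $v\in\R^n$ of one of the following three types:
\begin{itemize}
\item $\langle w,v\rangle$, where $|w|\le1$ and $\max_jw_j^2\le C\delta$;
\item $\langle Av,v\rangle$, where $A$ is symmetric with zero diagonal, its rows have norm at most $n^{-1/2}$, and $\max_{j,k}|a_{jk}|\le C\delta$;
\item $L=|v|^2/n$.
\end{itemize}
Forms are evaluated at $V=(V_1,\dots,V_n)$. A real $n\times n$ matrix $A$ is \emph{spread} if its rows and columns have norm at most $n^{-1/2}$ and its singular values $s_1\ge s_2\ge\cdots$ satisfy
\[
\sum_{i>r}s_i^2\ge c\,r^{-C},\qquad 1\le r\le n^{1/4}.
\]
Given matrices $A_1,A_2,\dots$, we write $A_\eta=\sum_i\eta_iA_i$. The next lemma is proved in Section 4.

\begin{lem}\label{decomp}
There are a subspace $\cW\subset\R^n$ of dimension $2p$ and symmetric matrices $A_1,\dots,A_p$ with the following properties.

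\noindent(a) $\max_jw_j^2\le C\delta|w|^2$ for all $w\in\cW$.

\noindent(b) For every unit vector $\eta\in\R^p$, the matrix $A_\eta$ is spread and $\langle A_\eta v,v\rangle$ is flat.

\noindent(c) Each entry of $K$ is a deterministic linear combination of $L$, of the forms $\langle A_iV,V\rangle$, and of products $\langle w,V\rangle\langle w',V\rangle$ with $w,w'\in\cW$.
\end{lem}

\subsection{Integration by parts}

In this subsection and the next, $\delta$ is any number in $[1/n,\delta_0]$. Put $\mu_s=(1-s)\cN+s\mu$ for $0\le s\le1$. By (H2), there are a bounded open interval $\cI$ and $\pi_1\in(0,1)$ such that $\mu_s\ge\pi_1\mathrm{Unif}(\cI)$ for all $s$. Let $(\chi_j,V_j)$ be independent pairs with
\[
P(\chi_j=1,\,V_j\in\cdot)=\pi_1\mathrm{Unif}(\cI),\qquad P(\chi_j=0,\,V_j\in\cdot)=\mu_s-\pi_1\mathrm{Unif}(\cI).
\]
We allow a set $J$ of at most two indices to be \emph{frozen}, which means that $\chi_j=0$ and $V_j=u_j$ for $j\in J$. The resulting law is $P_{s,u}$, and $|u|=\max_{j\in J}|u_j|$. The set $J$ may be empty.

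Fix a smooth $\psi:\R\to[0,1]$ with compact support in $\cI$, equal to $1$ on an open interval $\cI_0$. For functions of $(\chi,V)$ that are smooth in $V$, define
\[
D_j=\chi_j\psi(V_j)\partial_j,\qquad \cL=-\sum_j\big(D_j+\chi_j\psi'(V_j)\big)D_j .
\]
We also put $|y|_*^2=\sum_j\chi_j\psi(V_j)^2y_j^2$, so that $|DG|=|\nabla G|_*$. Integration by parts on $\cI$ gives
\begin{equation}\label{ibp}
E\langle DG,DH\rangle=E[G\,\cL H]
\end{equation}
whenever $G$, $H$ and their derivatives have polynomial growth. Let
\[
|G|_m=\sum_{r=0}^m\Big(\sum_{j_1,\dots,j_r}|D_{j_1}\cdots D_{j_r}G|^2\Big)^{1/2}.
\]
The Leibniz and chain rules give, for smooth $\Phi$ and a vector $Y$ of bounded dimension,
\begin{equation}\label{rules}
\begin{gathered}
|GH|_m\le C|G|_m|H|_m,\qquad |\langle DG,DH\rangle|_m\le C|G|_{m+1}|H|_{m+1},\\
|\Phi(Y)|_m\le C(1+|Y|_m)^m\max_{|\beta|\le m}|\partial^\beta\Phi(Y)|,\\
\cL\Phi(Y)=\sum_a\partial_a\Phi(Y)\cL Y_a-\sum_{a,b}\partial_a\partial_b\Phi(Y)\langle DY_a,DY_b\rangle .
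\end{gathered}
\end{equation}
Only bounded values of $m$ will occur.

A random variable $T\in[0,\infty]$ is \emph{tame} if
\begin{equation}\label{tame}
P_{s,u}(T>x)\le C\exp(-x^c),\qquad 1\le x\le1/\delta,
\end{equation}
for all $s$, all $J$ and all $|u|\le\delta^{-1/4}$. An event is \emph{negligible} if its probability under all these laws is at most $C\exp(-\delta^{-c})$. By monotonicity in $x$, the range in \eqref{tame} may be replaced by $1\le x\le\delta^{-a}$, for any fixed $a>0$, without changing the notion. Sums, products and positive powers of tame variables are tame. Tameness is not affected by a change on a negligible event. If $T$ is tame, then $\|T\wedge\delta^{-1}\|_q\le Cq^C$ for all $q\ge1$. Conversely, $\|T\|_q\le Cq^C$ for all $q\ge1$ implies that $T$ is tame.

The following two lemmas are proved in Section 4.

\begin{lem}\label{moments}
Let $Z$ be a flat form. Let $w$ be its coefficient vector if it is linear, and $w=0$ otherwise. Under every $P_{s,u}$ and for all $q\ge1$,
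\begin{align*}
\big\||Z|_m+|\cL Z|_m\big\|_q&\le Cq^C(1+\delta|u|^2),\\
\big\||\partial_jZ|_m\big\|_q&\le Cq^C(1+|u|)(n^{-1/2}+|w_j|).
\end{align*}
Moreover $\sqrt n\,|L-1|$ is tame.
\end{lem}

\begin{lem}\label{nondeg}
Let $\cW\subset\R^n$ be a subspace of bounded dimension.

\noindent(a) Let $\eta$ range over a Euclidean space of bounded dimension, and suppose that $A_\eta$ is spread whenever $|\eta|=1$. Then there is a tame variable $T$ such that
\[
|\eta|+|w|_*\le T\,|w+A_\eta V|_*\qquad\text{for all $\eta$ and all }w\in\cW .
\]

\noindent(b) Suppose that $\max_jw_j^2\le\epsilon|w|^2$ on $\cW$. Then, under every $P_{s,u}$, with probability at least $1-Ce^{-c/\epsilon}$ we have $|w|_*\ge c|w|$ for all $w\in\cW$.
\end{lem}

\subsection{Comparison with Gaussian noise}

\begin{prop}\label{compare}
Let $Y$ be a vector of boundedly many flat forms, and let $Z_1,\dots,Z_d$ be some of its coordinates. Let $S\ge0$ be a polynomial in $Y$, with bounded degree and coefficients, which is an even function of $V$. On $\{S>0\}$ put
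\[
F=(Z_aS^{-e_a})_{a\le d},\qquad \Gamma=(\langle DF_a,DF_b\rangle)_{a,b\le d},
\]
where $e_a\in\{\frac12,1\}$. Suppose that $1/S$ and $\|\Gamma^{-1}\|$, taken to be infinite where undefined, are tame. Let $B\subset\R^d$ be a Borel set which is invariant under the simultaneous sign change of the coordinates for which $Z_a$ is linear. Then \eqref{mainineq} holds for $\cE=\{S>0,\,F\in B\}$.
\end{prop}

\begin{proof}
We may assume that $q\ge2$.

\smallskip
\noindent\textbf{Step I.} \emph{Regularization.}
Fix smooth functions $\vartheta\ge\frac12$ and $0\le\zeta\le1$ such that $\vartheta(x)=x$ and $\zeta(x)=1$ for $x\ge1$, and $\zeta(x)=0$ for $x\le\frac12$. In the definition of $F$, replace $S$ by $\delta\vartheta(S/\delta)$. This changes $F$ and $\Gamma$ only on the negligible event $\{S\le\delta\}$. Now $F=\Phi(Y)$ with $\Phi$ smooth, and for bounded $|\beta|$,
\begin{equation}\label{Phi}
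|\partial^\beta\Phi(Y)|\le C(1+|Y|)^C(1+S^{-1}\wedge\delta^{-1})^C .
\end{equation}
Put $\Psi=\zeta(\det\Gamma/\delta)$ and $\Gamma'=\Psi\Gamma^{-1}$, with $\Gamma'=0$ where $\Psi=0$. The variable $1/\det\Gamma$ is tame, so $\{\Psi\ne1\}$ is negligible. The $r$th derivative of $\zeta(x/\delta)/x$ is at most $C(x^{-1}\wedge\delta^{-1})^{r+1}$ in modulus. Hence Cramer's rule, \eqref{rules}, \eqref{Phi} and Lemma \ref{moments} give
\begin{equation}\label{norms}
\big\||F|_m+|\cL F|_m+|\Gamma'|_m+|\partial^\beta\Phi(Y)|_m\big\|_r\le Cr^C
\end{equation}
for all $r\ge1$ and $|u|\le\delta^{-1/4}$.

Let $h=\exp(-\delta^{-c_1})$. Here $c_1\in(0,\alpha/4)$ is so small that $\{S\le\delta\}$ and $\{\Psi\ne1\}$ have probability at most $h^{14}$. We take the exponent $c$ in \eqref{mainineq} smaller than $c_1$, so that $h\le\delta e^{-q}$.

For smooth $f$ with bounded derivatives we have $\Psi\,\partial_af(F)=\sum_b\Gamma'_{ab}\langle Df(F),DF_b\rangle$. Therefore \eqref{ibp} gives
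\begin{equation}\label{ibp2}
\begin{gathered}
E[\Psi\,\partial_af(F)\,G]=E[f(F)\,H_aG],\\
H_aG=\sum_b\big(G\Gamma'_{ab}\cL F_b-\langle D(G\Gamma'_{ab}),DF_b\rangle\big).
\end{gathered}
\end{equation}
With $G=1$ this yields $|E[\Psi(f(F+y)-f(F))]|\le C|y|\,\|f\|_\infty$. This is a bound on the total variation of a signed measure, so it extends to bounded Borel $f$.

From now on $f$ is the convolution of $1_B$ with a fixed smooth radial probability density, rescaled to have support in the ball of radius $h$. Put $U=f(F)$. Then $0\le U\le1$, and $U$ is an even function of $V$. Under both $P_\mu$ and $P_\cN$,
\begin{equation}\label{mollify}
|P(\cE)-EU|\le Ch\le C\delta e^{-q}.
\end{equation}

\smallskip
\noindent\textbf{Step II.} \emph{Derivatives in the frozen variables.}
Let $|\beta|\le6$ and $|u|\le\delta^{-1/4}$. In $E_{s,u}[\partial^\beta f(F)G]$, remove the derivatives one at a time, by writing $1=\Psi+(1-\Psi)$ and using \eqref{ibp2}. The derivatives of $f$ involved are at most $Ch^{-6}$. So, by \eqref{norms} and the Cauchy--Schwarz inequality, each term containing $1-\Psi$ is at most $Ch\||G|_6\|_4$. The remaining term is $E_{s,u}[UH]$, where $\|H\|_q\le Cq^C\||G|_6\|_{2q}$. By H\"older's inequality it is at most $(E_{s,u}U)^{1-1/q}\|H\|_q$ in modulus. Since $x^{1-1/q}\le e(x+e^{-q})$ for $x\ge0$, we obtain
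\begin{equation}\label{smooth}
|E_{s,u}[\partial^\beta f(F)G]|\le Cq^C\big\||G|_6\big\|_{2q}\,(E_{s,u}U+e^{-q}).
\end{equation}

Put $\sigma_j^2=1/n+\sum w_j^2$ and $\tau_{jk}=\sum|a_{jk}|$, the sums being over the linear and the zero-diagonal quadratic coordinates of $Y$ respectively. By flatness,
\begin{equation}\label{weights}
\sum_j\sigma_j^2+\sum_{j,k}\tau_{jk}^2\le C,\qquad \max_j\sigma_j^2+\max_{j,k}\tau_{jk}\le C\delta .
\end{equation}
Let $g(u)=g_{s,J}(u)=E_{s,u}U$. By the chain rule, a derivative of $U$ in $V_j,V_k$ is a sum of terms $\partial^\beta f(F)G$. Each $G$ is a product of derivatives of $\Phi$ at $Y$ and of coordinates of
\[
\partial_jY,\quad\partial_kY,\quad\partial_j^2Y,\quad\partial_k^2Y,\quad\partial_j\partial_kY .
\]
The first two are controlled by Lemma \ref{moments}, with factors $\sigma_j$ and $\sigma_k$. The last three are deterministic, and their coordinates are at most $2\sigma_j^2$, $2\sigma_k^2$ and $2\tau_{jk}$. Hence, for frozen indices $j\ne k$ and $1\le a\le4$,
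\begin{equation}\label{deriv}
|\partial_j^ag(u)|\le\sigma_j^aN(u),\qquad|\partial_j^3\partial_k^3g(u)|\le(\sigma_j\sigma_k+\tau_{jk})^3N(u),
\end{equation}
where
\[
N(u)=\begin{cases}Cq^C(1+|u|)^C(g(u)+e^{-q}),&|u|\le\delta^{-1/4},\\ C(1+|u|)^Ch^{-7},&|u|>\delta^{-1/4}.\end{cases}
\]
The first case follows from \eqref{smooth}. The second follows directly from \eqref{Phi}, Lemma \ref{moments} and $|\partial^\beta f|\le Ch^{-6}$.

Let $m(s)$ be the expectation of $U$ under $\mu_s^{\otimes n}$, and let $R=(4q)^{1/\alpha}$. We take $c$ so small that $R$ and the powers $q^C$ occurring below are at most $\delta^{-1/8}$. On the box $\{|u|\le R\}$, \eqref{deriv} gives $|\partial_j\log(g+e^{-q})|\le Cq^C\sqrt\delta$. So $g+e^{-q}$ varies there by a factor of at most $2$. The box has $\mu_s^{\otimes J}$-measure at least $\frac12$, and $\int g\,d\mu_s^{\otimes J}=m(s)$. Thus $g+e^{-q}\le4(m(s)+e^{-q})$ on the box.

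With $\nu=\mu-\cN$, it follows that
\begin{equation}\label{integral}
\int(1+|u|)^6\sup_{|u'|\le|u|}N(u')\,d|\nu|^{\otimes J}(u)\le Cq^C(m(s)+e^{-q}).
\end{equation}
Indeed, the box has just been treated. By (H1) and $g\le1$, the region $R<|u|\le\delta^{-1/4}$ contributes at most $Cq^Ce^{-R^\alpha/2}$. The remaining region contributes at most $Cq^Ch^{-7}\exp(-\delta^{-\alpha/4}/2)\le Cq^Ch$.

\smallskip
\noindent\textbf{Step III.} \emph{Interpolation.}
The function $m$ is a polynomial, and
\[
m'(s)=\sum_j\int g_{s,\{j\}}\,d\nu,\qquad m''(s)=\sum_{j\ne k}\iint g_{s,\{j,k\}}\,d\nu\,d\nu .
\]
The measure $\nu$ annihilates polynomials of degree at most two. Apply Taylor's formula at $0$, with third order remainder, in each frozen variable. By \eqref{weights}, \eqref{deriv} and \eqref{integral},
\begin{align*}
|m'(s)|&\le Cq^C(m(s)+e^{-q})\sum_j\sigma_j^3\le Cq^C\sqrt\delta\,(m(s)+e^{-q}),\\
|m''(s)|&\le Cq^C(m(s)+e^{-q})\sum_{j,k}(\sigma_j\sigma_k+\tau_{jk})^3\le Cq^C\delta\,(m(s)+e^{-q}).
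\end{align*}
The first line shows that $m(s)+e^{-q}\le2(m(0)+e^{-q})$ on $[0,1]$.

At $s=0$ the unfrozen variables are symmetric and $U$ is even, so $g_{0,\{j\}}$ is even. Its third derivative at $0$ vanishes, and we may use the fourth order remainder. This gives
\[
|m'(0)|\le Cq^C(m(0)+e^{-q})\sum_j\sigma_j^4\le Cq^C\delta\,(m(0)+e^{-q}).
\]
Hence $|m(1)-m(0)|\le|m'(0)|+\sup|m''|\le Cq^C\delta(m(0)+e^{-q})$. Together with \eqref{mollify}, this proves the proposition.
\end{proof}

\subsection{The invariance principle}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\cW$ and $A_1,\dots,A_p$ from Lemma \ref{decomp}. Let $\ell\in\R^{2p}$ consist of the scalar products of $V$ with an orthonormal basis of $\cW$, and let $Q=(\langle A_iV,V\rangle)_{i\le p}$. Put
\[
F=(L^{-1/2}\ell,\;L^{-1}Q).
\]
By Lemma \ref{decomp}(c), on $\{L>0\}$ the matrix $K/L$ is a function of $F$ which is even in the first block. So on $\{L>0\}$ every least squares event has the form required in Proposition \ref{compare}, with $S=L$. By Lemma \ref{moments}, the event $\{L\notin[\frac12,2]\}$ is negligible. In particular $1/L$ is tame, and $\{L=0\}$ may be ignored in \eqref{mainineq}.

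It remains to show that $\|\Gamma^{-1}\|$ is tame. A unit linear combination of the coordinates of $F$ can be written as
\[
G=L^{-1/2}\langle w,V\rangle+L^{-1}\langle A_\eta V,V\rangle,\qquad w\in\cW,\quad|w|^2+|\eta|^2=1 .
\]
Since $|\nabla L|=2\sqrt{L/n}$, for $L\in[\frac12,2]$ we have
\[
\big|\nabla G-L^{-1/2}w-2L^{-1}A_\eta V\big|\le C(|\ell|+|Q|)n^{-1/2}.
\]
Let $T$ be given by Lemma \ref{nondeg}(a). Outside a negligible event, $T(|\ell|+|Q|)\le\delta^{-1/4}$, and $|w|_*\ge c|w|$ on $\cW$ by Lemma \ref{nondeg}(b). As $n^{-1/2}\le\delta^{1/2}$, we then have $|DG|\ge c/T$ for all such $G$. This means $\|\Gamma^{-1}\|\le CT^2$, and Proposition \ref{compare} gives \eqref{mainineq}. The choice $q=1$ gives \eqref{tv}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $p=2$ and $\delta=O(1/\kappa_n)$. With $a=(1,-\hat\theta_n,0)$ and $b=(0,1,-\hat\theta_n)$,
\[
\hat\theta_n=\frac{K_{01}}{K_{11}},\qquad\hat\rho_n=\frac{\langle Ka,b\rangle}{\langle Kb,b\rangle},\qquad\hat d_n=\frac{\langle K(a-b),a-b\rangle}{\langle Ka,a\rangle}.
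\]
So $\{T_n\in B\}$ is a least squares event, and (a) follows from \eqref{tv}. Now take $q=\kappa_n^c$, with $c$ so small that \eqref{mainineq} applies and $\delta q^C\to0$. Then
\[
\frac{P_\mu(T_n\in B)+e^{-q}}{P_\cN(T_n\in B)+e^{-q}}\longrightarrow1
\]
uniformly in $B$. This implies (b) and (c).
\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $\bar V=V/\sqrt L$ and $m_4=E\bar V_1^4$. We have $|\bar V|^2\le n$ and $P(L<\frac12)\le e^{-cn}$, so $m_4\to EV_1^4$. Hence the values of $m_4$ under $P_\mu$ and $P_\cN$ differ by at least $c$. Since $|\bar V|^2=n$ on $\{L>0\}$, exchangeability gives
\[
m_{22}:=E\bar V_1^2\bar V_2^2=\frac{n-m_4}{n-1}+O(e^{-cn}).
\]

We use two statistics. Let $A$ be the symmetric matrix, with zero diagonal and Hilbert--Schmidt norm $1$, for which $\langle AV,V\rangle$ is a positive multiple of $\sum X_{k-1}V_k$. Put $T_1=\langle A\bar V,\bar V\rangle^2$. Next let $\lambda$ be a root at maximal distance from the unit circle. Take whichever of the real and imaginary parts of $(\lambda^{n-k})_{1\le k\le n}$ has the larger norm, and normalize it to a unit vector $w$. Put $T_2=\langle w,\bar V\rangle^4$.

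Both are scale invariant functions of $K$. Indeed, $L$ and $\sum X_{k-1}V_k$ are linear in $K$. Also $\sum\lambda^{n-k}V_k$ is a linear combination of $X_n,\dots,X_{n-p+1}$, because $1-\lambda z$ divides $\phi(z)$, and $X_{n-a}X_{n-b}=K_{ab}-K_{a+1,b+1}$. By the symmetry of the noise,
\[
ET_1=2m_{22},\qquad ET_2=m_4\sum_jw_j^4+3m_{22}\Big(1-\sum_jw_j^4\Big).
\]
Thus $|E_\mu T_1-E_\cN T_1|\ge c/n$. If $\delta\ge2/n$, then $||\lambda|-1|\ge\delta/2$, so at least half of $|w|^2$ is carried by at most $C/\delta$ coordinates. This gives $\sum w_j^4\ge c\delta$, and hence $|E_\mu T_2-E_\cN T_2|\ge c\delta-C/n$. In all cases, one statistic $T\in\{T_1,T_2\}$ satisfies
\[
|E_\mu T-E_\cN T|\ge c_2\delta
\]
for a constant $c_2>0$.

Under both laws $ET^3\le C$. This follows from \eqref{chaos} below on $\{L\ge\frac12\}$, and from $T\le n^2$ elsewhere. Therefore
\[
|P_\mu(T>x)-P_\cN(T>x)|\le C\delta x^{-2},\qquad x\ge2 .
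\]
For $x\le1/\delta$ this is \eqref{mainineq} with $q=3\log x$, and for $x>1/\delta$ it is Markov's inequality. Integrating in $x$ gives $c_2\delta\le x_0\Delta_n(\phi)+C\delta/x_0$ for every $x_0\ge2$. It remains to take for $x_0$ a large constant.
\end{proof}

\subsection{The first order model}

\begin{proof}[Proof of Theorem \ref{first}]
If $1-\theta^2\le1/n$, then $\delta_*$ is comparable to \eqref{delta}, and Theorem \ref{main} applies. Otherwise $\kappa=1/(1-\theta^2)$ lies in $[1,n)$. We then use Proposition \ref{compare} with $\delta=(n\kappa)^{-1/2}$, which is comparable to $\delta_*$. Put
\begin{equation}\label{BA}
A'=\delta\big(\theta^{j-k-1}1_{\{j>k\}}\big)_{j,k\le n},\qquad A=\tfrac12(A'+A'^{\top}),\qquad w_j=\theta^{n-j}/\sqrt n .
\end{equation}
Both matrices are spread, by Lemma \ref{ar1} below. The forms
\[
M=\langle AV,V\rangle=\delta\sum X_{k-1}V_k,\qquad W=\langle w,V\rangle=X_n/\sqrt n
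\]
are flat, and $c\kappa/n\le|w|^2\le\kappa/n$. Squaring the recursion and summing gives
\[
S:=\delta^2\sum X_{k-1}^2=L+bM-W^2,\qquad b=2\theta\sqrt{\kappa/n}.
\]
Since $S=|A'V|^2$, Lemma \ref{nondeg}(a) shows that $1/S$ is tame.

For $a\in\{\frac12,1\}$ let $F_a=MS^{-a}L^{a-1}$. Then
\[
\hat\theta_n-\theta=\delta F_1,\qquad t_n=F_{1/2}\,(1-F_{1/2}^2/n)^{-1/2}.
\]
Each $F_a$ has the form required in Proposition \ref{compare}, with denominator $S$ or $SL$. So it suffices to show that $1/|DF_a|$ is tame.

With $y=1-abM/S$, differentiation gives
\[
S^aL^{1-a}\nabla F_a=2yAV+\frac{2aMW}{S}\,w+\Big(\frac{(a-1)M}{L}-\frac{aM}{S}\Big)\nabla L .
\]
The norm of the last term is $n^{-1/2}$ times a tame variable. By Lemma \ref{nondeg}(a) with $\cW=\R w$, the sum of the first two terms has $|\cdot|_*$-norm at least $N/T$, where $T$ is tame and
\[
N=|y|+|MW|\,|w|_*/S .
\]
Since $n^{-1/2}\le\delta^{1/2}$, it is enough to prove that $1/N$ is tame.

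Let $y_0=\min\{\frac12,L/(4S)\}$, whose inverse is tame. If $|y|\ge y_0$, then $N\ge y_0$. If $|y|<y_0$, then
\[
\frac{|M|}{S}\ge\frac14\sqrt{\frac n\kappa},\qquad W^2=L+S\Big(\frac{1-y}{a}-1\Big)\ge\frac L2,
\]
and so $N\ge c\sqrt L\,|w|_*/|w|$. For $\kappa\ge\sqrt n$, Lemma \ref{nondeg}(b) with $\epsilon=C/\kappa$ shows that $|w|_*\ge c|w|$ outside a negligible event. For $\kappa<\sqrt n$, we have $|w|\le n^{-1/4}$, and the frozen variables contribute at most $2n^{-1/4}$ to $W$. By \eqref{chaos}, $n^{1/4}|W|$ is then tame, so the event $\{W^2\ge L/2\}$ is itself negligible. In both cases $1/N$ is tame.
\end{proof}

\section{Technical appendix}

\subsection{Proof of Lemma \ref{decomp}}

We need two elementary inequalities. The first is of Tur\'an type. A similar averaging over progressions is used in \cite{CKPS}.

\begin{lem}\label{turan}
Let $N\in\{n-1,n\}$. Suppose that $y_1,\dots,y_N$ satisfy a linear recurrence of order $2p$ whose characteristic roots have moduli in $[e^{-2\delta},e^{2\delta}]$. Then $\max_k|y_k|^2\le C\delta\sum_k|y_k|^2$.
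\end{lem}

\begin{proof}
Extend $y$ to $\mathbb Z$ by the recurrence. Let $\mathsf E$ be the shift, and let $\xi_i$ be the characteristic roots. Since $\prod(z-\xi_i)$ divides $\prod(z^t-\xi_i^t)$, we have $\prod(\mathsf E^t-\xi_i^t)y=0$. For integers $1\le t\le1/(8p\delta)$, the coefficients of this relation are bounded, and the two extreme ones are bounded away from zero. Hence
\[
|y_k|^2\le C\sum_{i=1}^{2p}|y_{k\pm it}|^2
\]
for either sign. As $2pt\le n/4$, for each $k$ one sign keeps the indices in $[1,N]$ for all these $t$. Now average over $t$.
\end{proof}

By a \emph{grid} we mean the set of solutions $z_1,\dots,z_n$ of $z^n=\omega$, where $|\omega|=1$.

\begin{lem}\label{grid}
Let $\phi$ be a nonzero polynomial of degree at most $p$, whose zeros are at distance at least $c/n$ from a grid. Let $f=P/|\phi|^2$, where $P$ is a trigonometric polynomial of degree at most $p$. For every set $\mathcal J$ of $r$ indices, $1\le r\le n/2$,
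\[
\sum_{j\notin\mathcal J}|f(z_j)|^2\ge c\,r^{-C}\sum_{j=1}^n|f(z_j)|^2 .
\]
\end{lem}

\begin{proof}
Let $j\in\mathcal J$. Among the $r+2p$ grid points that follow $z_j$, choose $2p+1$ points $z'$ with indices outside $\mathcal J$. They lie within $Cr/n$ of $z_j$, and their mutual distances are at least $c/n$. Lagrange interpolation of $z^pP(z)$ gives $|P(z_j)|\le(Cr)^{2p}\max|P(z')|$. For each zero $\xi$ of $\phi$ we have $|z'-\xi|\le Cr|z_j-\xi|$, so $|\phi(z')|\le(Cr)^p|\phi(z_j)|$. Therefore $|f(z_j)|\le(Cr)^{4p}\max|f(z')|$. Square and sum over $j\in\mathcal J$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{decomp}]
Let $\cW$ consist of the real sequences $w_1,\dots,w_n$ that satisfy the recurrence with characteristic polynomial $z^p\phi(z)\phi(1/z)$. Its characteristic roots are the numbers $\lambda_i^{\pm1}$. So $\dim\cW=2p$, and (a) follows from Lemma \ref{turan}.

Choose $\omega$ whose argument is at distance at least $\pi/p$, modulo $2\pi$, from each of the $p$ numbers $-n\arg\lambda_i$. The corresponding grid is at distance at least $c/n$ from the zeros $1/\lambda_i$ of $\phi$. For a real function $f$ on the grid, put
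\[
c_f(k)=\frac1n\sum_jf(z_j)z_j^k,\qquad \mathsf C_f=\big(c_f(k-l)\big)_{1\le k,l\le n}.
\]
The matrix $\mathsf C_f$ is Hermitian, with eigenvalues $f(z_j)$. Let $\mathcal F$ be the real span of the functions $\re(z^m)/|\phi(z)|^2$, $0\le m\le p$, on the grid. It has dimension $p+1$. It contains the constants, because $\phi$ has real coefficients. Let $f_1,\dots,f_p$ be an orthonormal basis, for counting measure, of $\{f\in\mathcal F:\sum_jf(z_j)=0\}$. Define $A_i=\re\mathsf C_{f_i}$, the real part being taken entrywise.

\smallskip
\emph{Proof of (b).} Let $|\eta|=1$ and $f=\sum\eta_if_i=P/|\phi|^2$. Here $P$ has real Fourier coefficients and degree at most $p$. We have
\[
c_f(0)=0,\qquad|c_f(k+n)|=|c_f(k)|,\qquad\sum_{k=0}^{n-1}|c_f(k)|^2=\frac1n .
\]
So $A_\eta$ has zero diagonal, and its rows have norm at most $n^{-1/2}$. Write $|\phi(z)|^2=\sum_{|i|\le p}r_iz^i$ on the unit circle. Then
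\begin{equation}\label{rec}
\sum_{|i|\le p}r_i\,c_f(k+i)=\frac1n\sum_jP(z_j)z_j^k .
\end{equation}
The right side vanishes for $p<k<n-p$. Thus Lemma \ref{turan} applies to $c_f(1),\dots,c_f(n-1)$, and gives $|c_f(k)|^2\le C\delta/n\le C\delta^2$. This proves flatness.

The right side of \eqref{rec} is real for $|k|<n-p$. So the columns of $\im\mathsf C_f$ lie in $\cW$, and $A_\eta-\mathsf C_f$ has rank at most $2p$. By Lemma \ref{grid}, for $1\le r\le n^{1/4}$,
\[
\sum_{i>r}s_i(A_\eta)^2\ge\sum_{i>r+2p}s_i(\mathsf C_f)^2\ge c\,r^{-C}.
\]

\smallskip
\emph{Proof of (c).} For $k\in\mathbb Z$ put
\[
g(k)=\frac1n\sum_j\frac{z_j^{-k}}{\phi(z_j)},\qquad\tilde X_k=\sum_{l=1}^ng(k-l)V_l .
\]
Then
\begin{equation}\label{green}
\sum_{i=0}^p\phi_i\,g(k-i)=1_{\{k=0\}},\qquad|k|<n .
\end{equation}
So $\tilde X$ satisfies the recursion \eqref{arp}, with other initial values than $X$. Hence
\[
X_k=\tilde X_k-\sum_{m=1-p}^0\tilde X_m\,y^{(m)}_k,\qquad1-p\le k\le n,
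\]
where the $y^{(m)}$ are deterministic real solutions of the homogeneous recursion.

Insert this in $K_{ab}=\re\sum_{k=1}^nX_{k-a}\overline{X_{k-b}}$. By orthogonality, the leading term is
\[
\re\sum_{k=1}^n\tilde X_{k-a}\overline{\tilde X_{k-b}}
=\frac1n\sum_j\frac{\re(z_j^{a-b})}{|\phi(z_j)|^2}\Big|\sum_{l=1}^nV_lz_j^l\Big|^2=\langle(\re\mathsf C_f)V,V\rangle
\]
for some $f\in\mathcal F$. Since $\mathsf C_1$ is the identity, this is a linear combination of $L$ and the $\langle A_iV,V\rangle$.

The other terms are linear combinations of products of two forms, each of which is
\[
\tilde X_m\qquad\text{or}\qquad\sum_{k=1}^ny^{(m)}_{k-b}\tilde X_{k-a},\qquad 1-p\le m\le0,\quad 0\le a,b\le p,
\]
or the conjugate of one of these. Let $w$ be the coefficient vector of such a form. By \eqref{green}, for $1\le l\le n-p$ the sum $\sum_i\phi_iw_{l+i}$ equals $0$ in the first case and $y^{(m)}_{l+a-b}$ in the second. The sequence $y^{(m)}$ satisfies the recurrence with characteristic polynomial $z^p\phi(1/z)$. In both cases, therefore, $\re w$ and $\im w$ lie in $\cW$.
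\end{proof}

\begin{lem}\label{ar1}
If $1-\theta^2>1/n$, the matrices $A$ and $A'$ in \eqref{BA} are spread.
\end{lem}

\begin{proof}
The bounds on rows and columns follow from $\sum_{m\ge0}\theta^{2m}=\kappa$. Conjugation by $\mathrm{diag}((-1)^k)$ reduces the claim to $\theta\ge0$. Since $\theta^2<1-1/n$,
\[
\|A\|_{\rm HS}^2=\frac1{2n\kappa}\sum_{m=1}^{n-1}(n-m)\theta^{2m-2}\ge c .
\]
Add to $A'$ the nonnegative rank one matrix with entries $\delta\theta^{j-1}\theta^{n-k}/(1-\theta^n)$. The result is a circulant. Its symmetric part $\tilde A$ has eigenvalues $\delta(\re z-\theta)/|1-\theta z|^2$, where $z^n=1$. Also $\|\tilde A\|_{\rm HS}\ge\|A\|_{\rm HS}$, and $\tilde A-A$ has rank at most $2$. Lemma \ref{grid} applies because $1-\theta\ge1/(2n)$. For $1\le r\le n^{1/4}$ it gives
\[
\sum_{i>r}s_i(A')^2\ge\sum_{i>2r}s_i(A)^2\ge\sum_{i>2r+2}s_i(\tilde A)^2\ge c\,r^{-C}.\qedhere
\]
\end{proof}

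\subsection{Proofs of Lemma \ref{moments} and Lemma \ref{nondeg}}

For martingale differences $d_j$ with values in a Hilbert space and for $q\ge2$, Burkholder's inequality \cite{Burk} and Minkowski's inequality give $\|\sum d_j\|_q^2\le q^2\sum\|d_j\|_q^2$. Let $(f_j,g_j)$ be independent pairs of centred real variables whose $L^q$ norms are at most $Cq^C$. Applying the inequality once, or twice, we get
\begin{equation}\label{chaos}
\begin{gathered}
\Big\|\sum_jf_jb_j\Big\|_q\le Cq^C\Big(\sum_j|b_j|^2\Big)^{1/2},\\
\Big\|\sum_{j\ne k}a_{jk}f_jg_k\Big\|_q\le Cq^C\|A\|_{\rm HS},
\end{gathered}
\end{equation}
where the $b_j$ may be vectors. By (H1), the variables $V_j$ and $V_j^2-1$ satisfy the moment condition, uniformly in $s$.

\begin{proof}[Proof of Lemma \ref{moments}]
Suppose first that $J$ is empty. The variables $\cL V_j$ and $\cL(V_j^2)$ are bounded functions of $(\chi_j,V_j)$, and they are centred by \eqref{ibp}. Also $\cL(V_jV_k)=V_k\cL V_j+V_j\cL V_k$ for $j\ne k$. Thus, apart from the constant $1$ in $L$, both $Z$ and $\cL Z$ are of one of the types in \eqref{chaos}, with coefficients of bounded Euclidean norm.

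For these $f_j$ and $g_j$, the derivatives $D_j^rf_j$ and $D_j^rg_j$ are bounded for each $r\ge1$. So in the linear case the derivative part of $|\cdot|_m$ is bounded. In the bilinear case, a derivative involving only the index $j$ is $O(|(Af)_j|+|(Ag)_j|)$. One involving exactly two indices $j,k$ is $O(|a_{jk}|)$, and all others vanish. The derivative part is therefore $O(|Af|+|Ag|+\|A\|_{\rm HS})$, and \eqref{chaos} applies.

With frozen variables, $Z$ is a form of the same kind in the other variables, plus a linear form with coefficient norm at most $C|u|n^{-1/2}$, plus a constant of size at most $C(\sqrt\delta|u|+\delta|u|^2)$. This gives the first bound. The second follows in the same way, since $\partial_jZ$ is $w_j$, $2(AV)_j$ or $2V_j/n$. The last assertion follows from \eqref{chaos} and from $|u|^2\le\sqrt n$ for $|u|\le\delta^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{nondeg}]
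Let $I=\{j:\chi_j=1,\ V_j\in\cI_0\}$. The indices outside $J$ belong to $I$ independently, with a fixed probability $\pi_0>0$. Moreover $|y|_*^2\ge\sum_{j\in I}y_j^2$.

\smallskip
(b) We may assume that $\epsilon$ is small. Take an orthonormal basis $(w^a)$ of $\cW$. The sum $\sum_{j\in I}w^a_jw^b_j$ has mean $\pi_01_{\{a=b\}}+O(\epsilon)$, and $\sum_j(w^a_jw^b_j)^2\le\epsilon$. Hoeffding's inequality, applied to each pair $a,b$, gives the claim.

\smallskip
(a) Fix a unit vector $\eta$, write $A=A_\eta$, and put $d(\eta)=\inf_{w\in\cW}|w+AV|_*$. Let $\Pi$ be the orthogonal projection onto the vectors that are supported in $I$ and are orthogonal both to $\cW$ and to the columns of $A$ indexed by $J$. Then $d(\eta)\ge|\Pi AV|$.

Given $I$, the $V_k$ are independent. For $k\notin J$, the conditional law of $V_k$ dominates a fixed multiple of Lebesgue measure on $\cI_0$ or on $\cI\setminus\cI_0$. Its characteristic function therefore has modulus at most $e^{-c_0t^2}$ for $|t|\le1$, where $c_0>0$ is a constant.

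Let $\xi$ be an independent standard Gaussian vector, and let $1\le x\le n^{1/4}$. Given $I$, the coordinates of $A^\top\Pi\xi$ are Gaussian with variance at most $1/n$, and those indexed by $J$ vanish. Hence
\begin{align*}
P(d(\eta)\le1/x)&\le CE\exp(-x^2|\Pi AV|^2/2)=CE\exp\big(\mathrm ix\langle A^\top\Pi\xi,V\rangle\big)\\
&\le CE\exp(-c_0x^2|A^\top\Pi\xi|^2)+Cne^{-\sqrt n/2}.
\end{align*}
Put $N=\mathrm{Id}+2c_0x^2AA^\top$, so that $\mathrm{Id}\le N\le Cx^2\mathrm{Id}$, and let $N_I$ be its principal submatrix on $I$. Given $I$, the last expectation is the determinant of the compression of $N$ to the range of $\Pi$, raised to the power $-\frac12$. That range has bounded codimension in $\R^I$. By interlacing, the conditional expectation is at most $Cx^C(\det N_I)^{-1/2}$.

Let $v_j=\det N_{\{1,\dots,j\}}/\det N_{\{1,\dots,j-1\}}$. For a Gaussian vector with covariance $N$, this is the conditional variance of coordinate $j$ given the earlier coordinates. So $1\le v_j\le N_{jj}\le C$. Conditioning on fewer coordinates can only increase the variance, which gives $\det N_I\ge\prod_{j\in I}v_j$. Consequently
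\[
E(\det N_I)^{-1/2}\le\prod_{j\notin J}\big(1-\pi_0+\pi_0v_j^{-1/2}\big)\le C(\det N)^{-c}.
\]
Since $A$ is spread, taking $r=\lceil x^{c}\rceil$ with $c$ small gives
\[
\log\det N\ge c\sum_i\min(1,x^2s_i^2)\ge c\min\Big(r,\;x^2\sum_{i>r}s_i^2\Big)\ge c\,x^{c}.
\]
Thus $1/d(\eta)$ is tame, with constants that do not depend on $\eta$.

The variable $T_0=\sup_{|\eta|=1}|A_\eta V|$ is tame by \eqref{chaos}, and $d(\eta)$ is $T_0$-Lipschitz in $\eta$. Take an $x^{-2}$-net of the unit sphere with at most $Cx^C$ points. If $T_0\le x/2$ and $d(\eta)>1/x$ on the net, then $d_0:=\inf_{|\eta|=1}d(\eta)\ge1/(2x)$. By the union bound, $1/d_0$ is tame. Finally, for all $\eta$ and all $w\in\cW$,
\[
|\eta|\,d_0\le|w+A_\eta V|_*,\qquad|w|_*\le|w+A_\eta V|_*+|\eta|\,T_0 .
\]
The lemma follows with $T=1+(1+T_0)/d_0$, the inequality being void where $T=\infty$.
\end{proof}

\end{document}
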